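\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Wc}{W_{\mathrm c}}
\newcommand{\Rf}{R_{\mathrm{fil}}}
\newcommand{\Rs}{R_{\mathrm{sm}}}
\newcommand{\T}{^{\top}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Minimax Tracking of Time-Varying Spillovers\\ on Undirected Networks}
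\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a network autoregression with drifting coefficients, the spillover has to be estimated before it moves. Papamichalis, Ruane and Papamichalis proved a floor on the error of every filter, and left open the minimax risk and the case of smoothers. We determine that risk up to constants, for filters and smoothers, in the Gaussian model with stable H\"older coefficient paths whose squared steps are at most a known $q$. The lower bounds hold on every network. They are attained on every undirected unweighted graph, and on directed graphs with comparable out-degrees. Under slow drift the risk can lie far above the floor, and the graph functional that measures the information in one cross-section does not determine it. A large star and a large balanced complete bipartite graph have the same value of that functional, yet under random-walk scaling their risks are of order $q$ and $\sqrt q$. On the complete graph with $N$ nodes no cross-section identifies the spillover. The risk nevertheless tends to zero there, and it does so exactly when $Nq/\log(e/q)$ does. On that graph, adding nodes makes the problem harder.
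\end{abstract}

\section{Introduction}\label{sec:intro}

Let $y_t\in\mathbb R^N$ collect the outcomes at the nodes of a network with row-stochastic weight matrix $W$. The network state-space model (NSSM) of \citet{prp25} has the observation equation
\begin{equation}\label{eq:model}
y_t=\beta_{0,t}\one+\beta_{1,t}Wy_{t-1}+\beta_{2,t}y_{t-1}+\sigma\varepsilon_t ,
\end{equation}
in which $\theta_t=(\beta_{0,t},\beta_{1,t},\beta_{2,t})\T$ drifts and $\beta_{1,t}$ is the spillover. Those authors measure what one cross-section reveals about the spillover by its profile information $\calI_t$. They relate $\calI_t$ to a graph functional $\tau_W$ and show that it vanishes identically on the complete graph. When $\theta_t$ is a random walk with innovation covariance $qI$, they bound the steady-state filter variance by $\sqrt{q/\inf_t\calI_t}$. They also prove a floor on the mean squared error of every filter, of the form $\E[(\calI_t+c_t/q)^{-1}]$ with $c_t\ge1$.

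These bounds are far apart when the drift is slow. The floor never exceeds $q$, whereas the upper bound is of order $\sqrt q$ when the information is of order one, and infinite on the complete graph. With their floor (their Corollary~2) the authors pose two problems: to find a matching minimax upper bound over an explicit class of paths, and to treat smoothers. We solve both in minimax form, for stable paths with $\|\theta_t-\theta_s\|\le\sqrt q\,|t-s|^\gamma$. In this introduction we take $\gamma=1/2$, the scaling of a random walk.

\paragraph{Contributions.} Put $\tau=\tau_W-1/(N-1)$, and let $\kappa$ be the variance across nodes of the column sums of $W$.

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \emph{The risk under slow drift} (Theorem~\ref{thm:slow}). If $q\tau\le1$, the minimax mean squared error on an undirected unweighted graph is of order
\[
\min\Big\{\sqrt{q/\calJ},\ \ \sqrt q+\psi^2\Big(\frac{Nq}{\log(e/q)}\Big)\Big\},
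\qquad \calJ=\tau+\frac{\kappa}{1+Nq},
\]
where $\psi(x)=x\log(e/x)$ for $x\le1$ and $\psi(x)=1$ for $x\ge1$. The lower bound holds for every $W$ and every smoother. The upper bound is attained by a filter. The constants do not depend on $N$, $q$ or the graph.

\item \emph{A threshold for the reflection problem} (Corollary~\ref{cor:complete}). On the complete graph the risk is of order $\sqrt q$ as long as $N\le q^{-3/4}$. It then rises with $N$, and it tends to zero if and only if $Nq/\log(e/q)\to0$. The upper bound extends to independent sub-Gaussian errors (Proposition~\ref{prop:subg}).

\item \emph{Graphs with equal $\tau_W$ and unequal risks} (Corollary~\ref{cor:bip}). Every complete bipartite graph has $\tau_W=1$. If its smaller side has $a$ nodes and $N\ge1/q$, its risk is of order $\min\{q\sqrt a,\sqrt q\}$. This family covers the whole range from $q$ to $\sqrt q$.

\item \emph{Where the floor has the right form} (Theorem~\ref{thm:fast}). If $q\tau\ge1$, then for every $W$ the minimax risk is of order $\E[(q^{-1}+\|H\zeta\|^2)^{-1}]$, where $H$ is a centred version of $W$ and $\zeta$ is white noise.
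\end{enumerate}

\paragraph{Related work.} Model \eqref{eq:model} with constant coefficients is that of \citet{zhu17}, and \citet{li26} estimate smoothly varying coefficients by local linear methods. The reflection problem goes back to \citet{manski93}. In the static linear-in-means model, \citet{hayes24} and \citet{wang25} show how estimation deteriorates on dense graphs, at rates governed by the Frobenius norm of $W$. Two later papers by the authors of the NSSM contain minimax bounds for other experiments: switches between edge-generating mechanisms \citep{prp26a}, and changes in a replicated Gaussian benchmark \citep{prp26b}. We know of no earlier minimax rate for \eqref{eq:model} that is uniform over graphs and drift speeds.

Several of our ingredients are known in scalar problems. The term $\sqrt q$ is the usual rate for a time-varying autoregression \citep{mpr05}. \citet{wbcl08} used moment matching to show how a rough mean limits variance estimation. \citet{kotekal24} found the rate $(\log\log n/\log n)^2$ for the variance of $n$ independent normal variables with bounded means. That is the closest precedent for our term $\psi^2$, which has the same form when $Nq\asymp1$. Lemma~\ref{lem:match} is the standard quadrature construction of this literature \citep[see][]{wuyang20}. The estimator behind $\kappa$ is a dynamic version of the granular instrument of \citet{gk24}, and another of our estimators uses the instrument of \citet{ah81}. Lemma~\ref{lem:agg} uses the interval-intersection device of \citet{lepski90} and \citet{gn97}. Our contribution is to measure these sources of information on a network under drift, and to prove that no further source improves the rate.

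\paragraph{Outline.} Section~\ref{sec:model} defines the minimax problem. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their scope. All proofs are in Appendix~\ref{app}.

\section{Network state-space models}\label{sec:model}

\subsection{Notation}
Throughout, $N\ge3$ and $W$ is nonnegative and row-stochastic with zero diagonal. The weight matrix of an unweighted graph has $w_{ij}=1/n_i$ for each of the $n_i\ge1$ out-neighbours $j$ of node $i$. Let $\iota=\one/\sqrt N$, $M=I-\iota\iota\T$ and $\Wc=(\one\one\T-I)/(N-1)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. The functional of \citet{prp25} is $\tau_W=\|MW\|_F^2$. We use
\[
H=M(W-\Wc),\quad \tau=\|H\|_F^2=\tau_W-\frac1{N-1},\qquad
k=W\T\iota-\iota,\quad \kappa=\|k\|^2 .
\]
Thus $\kappa=N^{-1}\sum_j(\sum_iw_{ij}-1)^2$. It is zero on regular undirected graphs and close to $N$ on a star. One upper bound requires
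\begin{equation}\label{eq:S}
\|W^j\|_F\le K\|W\|_F\qquad\text{for all }j\ge1 .
\end{equation}
By Lemma~\ref{lem:graph}, this holds with $K=1$ for every undirected unweighted graph and every doubly stochastic $W$. It holds with $K^2=\max_in_i/\min_in_i$ for every directed unweighted graph.

\subsection{The Gaussian NSSM with H\"older paths}
Fix $\rho\in(0,1)$, $\gamma\in(0,1]$ and $\sigma>0$. For $q\in(0,1]$, let $\Theta(q)$ be the set of deterministic paths $(\theta_t)_{t\in\Z}$ such that, for all $s$ and $t$,
\[
|\beta_{0,t}|\le1,\qquad |\beta_{1,t}|+|\beta_{2,t}|\le\rho,\qquad
\|\theta_t-\theta_s\|\le\sqrt q\,|t-s|^\gamma .
\]
The data are the causal solution of \eqref{eq:model} with independent errors $\varepsilon_t\sim\calN(0,I)$, and $\calF_t=\sigma(y_s:s\le t)$. The minimax filtering risk is
\[
\Rf=\inf_{\hat\beta}\ \sup_{\theta\in\Theta(q)}\E_\theta(\hat\beta-\beta_{1,0})^2 ,
\]
where $\hat\beta$ ranges over $\calF_0$-measurable estimators. The smoothing risk $\Rs\le\Rf$ allows $\hat\beta$ to use all of $(y_t)_{t\in\Z}$. Estimators may depend on $(W,q,\rho,\gamma,\sigma)$. Constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $(\rho,\gamma,\sigma)$, and on $K$ where \eqref{eq:S} is assumed.

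\subsection{Contrasts and the mean}
Split the data into the contrasts $u_t=My_t/\sigma$ and the scaled mean $z_t=\iota\T y_t/\sigma$. Put $\lambda_t=\beta_{2,t}-\beta_{1,t}/(N-1)$, $\phi_t=\beta_{1,t}+\beta_{2,t}$ and $\xi_t=\iota\T\varepsilon_t$. Since $MW=H-M/(N-1)$ and $W\T\iota=\iota+k$, the model becomes
\begin{align}
u_t&=\lambda_tu_{t-1}+\beta_{1,t}Hu_{t-1}+M\varepsilon_t,\label{eq:u}\\
z_t&=\sqrt N\beta_{0,t}/\sigma+\phi_tz_{t-1}+\beta_{1,t}k\T u_{t-1}+\xi_t .\label{eq:z}
\end{align}
The processes $(u_t)$ and $(\xi_t)$ are independent, and
\begin{equation}\label{eq:gap}
\phi_t-\lambda_t=\frac{N}{N-1}\,\beta_{1,t}.
\end{equation}
In this notation the profile information is $\calI_t=\min_a\|(H-aI)u_{t-1}\|^2$.

\section{Theory}\label{sec:theory}

\subsection{The drift-dominated regime}
With $\psi$ as in the introduction and $r(0)=\infty$, define
\[
r(j)=q\,(qj)^{-2\gamma/(2\gamma+1)},\qquad \calJ=\tau+\frac{\kappa}{1+Nq},\qquad
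L=\log(e/q),\qquad \chi=\frac{Nq}{L}.
\]
The quantity $r(j)$ balances drift against noise when each period supplies information $j$. For $\gamma=1/2$ it equals $\sqrt{q/j}$.

\begin{theorem}[Minimax risk under slow drift]\label{thm:slow}
Let $q\tau\le1$ and put
\[
R^*=\min\big\{r(\calJ),\ r(1)+\psi^2(\chi)\big\}.
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item \textup{(Lower bound.)} For every $W$, $\Rs\ge cR^*$.
\item \textup{(Upper bound.)} If $W$ satisfies \eqref{eq:S}, then $\Rf\le CR^*$.
\end{enumerate}
In particular, $\Rs\asymp\Rf\asymp R^*$ uniformly over undirected unweighted graphs with $q\tau\le1$.
\end{theorem}

\begin{remark}[Three sources of information]
The spillover appears three times in \eqref{eq:u}--\eqref{eq:gap}. First, it multiplies $Hu_{t-1}$, which gives the term $\tau$. This is the only source that $\calI_t$ records. Second, it multiplies $k\T u_{t-1}$, because a shock to a heavily weighted node moves the next mean. That signal has variance of order $\kappa$. It competes with unit noise and with intercept steps of size $\sqrt{Nq}$, which gives $\kappa/(1+Nq)$. Third, the spillover is the gap between the persistence of the mean and that of the contrasts. This source is present on every graph and gives the second entry of $R^*$.
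\end{remark}

\begin{remark}[Distance from the floor]
For small $q$, $R^*$ is of order $q$ only when $q\calJ$ is of order one. On an undirected regular graph of degree $N/2$ we have $\calJ\asymp1$. For $\gamma=1/2$ every smoother then has worst-case error at least $c\sqrt q$, so no upper bound over $\Theta(q)$ can match a floor of order $q$.
\end{remark}

\subsection{The complete graph}
On $\Wc$ we have $\tau=\kappa=0$, and only the third source remains.

\begin{corollary}[Threshold for the reflection problem]\label{cor:complete}
If $W=\Wc$, then
\[
\Rs\asymp\Rf\asymp q^{1/(2\gamma+1)}+\psi^2(Nq/L).
\]
Along any sequence of pairs $(N,q)$, these risks tend to zero if and only if $Nq/L\to0$.
\end{corollary}

For $\gamma=1/2$ and fixed $\epsilon\in(0,1/4)$, the formula gives the following orders. The constants in the second case depend also on $\epsilon$.
\begin{center}
\begin{tabular}{lcccc}
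\toprule
nodes & $N\le q^{-3/4}$ & $q^{-3/4}\le N\le q^{-1+\epsilon}$ & $N\asymp q^{-1}$ & $N\ge L/q$\\
\midrule
risk & $\sqrt q$ & $(Nq)^2$ & $\{\log(eL)/L\}^2$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In the first case the complete graph is as informative, up to constants, as a regular graph of degree $N/2$. More nodes hurt because the noise in the cross-sectional mean is what reveals its persistence. That noise shrinks like $N^{-1/2}$, until the drifting intercept can imitate it. For coefficients that are Lipschitz in rescaled time $t/T$, we have $\gamma=1$ and $q=T^{-2}$, and the threshold reads $N=o(T^2\log T)$.

The logarithm arises because bounded intercept steps cannot imitate Gaussian tails. It does not depend on Gaussian errors at the nodes, since the averaging that shrinks the noise also makes it nearly normal.

\begin{proposition}[Non-Gaussian errors]\label{prop:subg}
Let $W=\Wc$. Suppose the $\varepsilon_{i,t}$ are independent with mean $0$, variance $1$ and $\E\exp(\varepsilon_{i,t}^2/K_0^2)\le2$, their laws being otherwise unknown. Then one filter has risk at most $C\{q^{1/(2\gamma+1)}+\psi^2(Nq/L)\}$ on $\Theta(q)$ under all such laws, where $C$ depends also on $K_0$.
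\end{proposition}

\subsection{Hubs}

\begin{corollary}[Complete bipartite graphs]\label{cor:bip}
Let $\gamma=1/2$ and $N\ge1/q$. The complete bipartite graph with sides of sizes $a$ and $N-a$, where $1\le a\le N/2$, has $\tau_W=1$ and
\[
\Rs\asymp\Rf\asymp\min\{q\sqrt a,\ \sqrt q\}.
\]
\end{corollary}

At $\tau_W=1$, a minimax lower bound stated in terms of $(N,q,\tau_W)$ therefore cannot exceed order $q$, and an upper bound in these terms cannot fall below order $\sqrt q$. Closing the gap requires a second functional.

\subsection{The information-dominated regime}

\begin{theorem}[Minimax risk under fast drift]\label{thm:fast}
For every $W$ with $q\tau\ge1$,
\[
\Rs\asymp\Rf\asymp\E\Big[\frac1{q^{-1}+\|H\zeta\|^2}\Big],\qquad \zeta\sim\calN(0,I).
\]
\end{theorem}

This expression has the form of the floor of \citet{prp25}, with $\|H\zeta\|^2$ in place of $\calI_t$. The two theorems agree at $q\tau=1$, where both give order $q$.

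\section{Discussion}\label{sec:disc}

\paragraph{Recommended reporting.} The quantities $\kappa$ and $Nq$ are worth reporting next to $\tau_W$. A small $\calI_t$ shows that one cross-section is uninformative. Whether the spillover can be tracked depends on all three quantities.

\paragraph{Limitations.} The results are minimax statements for the linear model. The floor of \citet{prp25} is a Bayes bound under a Gaussian random walk, whose paths leave $\Theta(q)$. We do not compute that Bayes risk, and our estimators are not the Kalman filter. We assume that $q$ and $\sigma$ are known, that the paths are uniformly stable, and that the intercept obeys the same drift bound as the slopes. The second and third sources of information rely on that last assumption, which excludes large common shocks. For $q\tau<1$ we have not proved a matching upper bound without \eqref{eq:S}.

\paragraph{Extensions.} It remains to adapt to an unknown $q$ and to treat count models. For counts, the mean and the contrasts no longer separate as in \eqref{eq:u}--\eqref{eq:z}, so the threshold on the complete graph may differ.

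\appendix
\section{Proofs}\label{app}

\subsection{Auxiliary lemmas}

Write $\beta=\beta_{1,0}$, $\phi=\phi_0$, $\lambda=\lambda_0$ and $\nabla U_t=U_t-U_{t-1}$. For a window length $n\ge1$ put
\[
\delta_n=\sqrt q\,n^\gamma,\qquad \av{U_t}=\frac1n\sum_{t=-n+1}^0U_t .
\]
We write $X=O_*(A)$ if $(\E\|X\|^p)^{1/p}\le C_pA$ for every $p\ge1$. An event is \emph{typical} if its complement has probability at most $C_pn^{-p}$ for every $p$. Both notions are uniform over $\Theta(q)$. A process $U_t=a_t+\sum_{j\ge0}a_{t,j}\T\varepsilon_{t-j}$ with deterministic coefficients has \emph{size} $A$ if
\[
\sup_t|a_t|+\sum_{j\ge0}\sup_t\|a_{t,j}\|\le CA .
\]
The suprema are over $\Z$, except for sizes that involve $\delta_n$, where they are over $-n-2\le t\le0$.

\begin{lemma}[Graph functionals]\label{lem:graph}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $H\iota=H\T\iota=0$, $k\T\iota=0$, $\tr H=0$, $\tau=\tau_W-1/(N-1)$, and $\|W\|_F^2=\tau_W+1+\kappa\le N$.
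\item Condition \eqref{eq:S} holds in the three cases listed after it.
\item If $\tau_W\le1$, then $\|MW^j\|\le1$ for all $j\ge0$.
\item If \eqref{eq:S} holds and $\kappa\ge\tau$, then $\|k\T W^j\|\le C\sqrt\kappa$ for all $j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use $H=MW+M/(N-1)$, $W\iota=\iota$, $\tr(MW)=-1$ and $\|W\|_F^2=\|MW\|_F^2+\|W\T\iota\|^2$. Every row of $W$ has norm at most one.

(b) For an undirected graph let $v_i=1/n_i$, the squared norm of row $i$. Row $i$ of $W^j$ is an average of the rows of $W$ with weights $(W^{j-1})_{il}$, so convexity gives $\|W^j\|_F^2\le\one\T W^{j-1}v$. This is the inner product of $v$ and $W^{j-1}v$ in $\ell^2$ with weights $n_i$. These weights are stationary for $W$, so $W$ is a contraction in that space. Hence $\|W^j\|_F^2\le\sum_in_iv_i^2=\|W\|_F^2$. For a directed graph the same convexity gives $\|W^j\|_F^2\le N/\min n_i$, while $\|W\|_F^2\ge N/\max n_i$. A doubly stochastic $W$ has $\|W\|\le1$.

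(c) Since $MW=MWM$, we have $MW^j=(MW)^j$ for $j\ge1$, and $\|MW\|^2\le\tau_W$.

(d) If $\tau_W\le1$, use (c). Otherwise $\kappa\ge\tau\ge1/2$, so $\|W\|_F^2\le5\kappa$ by (a). Now use $k\T W^j=\iota\T W^{j+1}-\iota\T W^j$ for $j\ge1$.
\end{proof}

\begin{lemma}[Decomposition]\label{lem:dec}
Let $x_t$, $G_t$ and $\Gamma_t$ be the causal solutions of
\[
x_t=(\beta_{1,t}W+\beta_{2,t}I)x_{t-1}+\varepsilon_t,\qquad G_t=\phi_tG_{t-1}+\xi_t,\qquad
\Gamma_t=\phi_t\Gamma_{t-1}+\beta_{1,t}k\T u_{t-1}.
\]
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $u_t=Mx_t$ and $z_t=m_t+G_t+\Gamma_t$, where $m_t$ is deterministic and $|\nabla m_t|\le C_0\sqrt{Nq}$.
\item If $\sup_{j\ge0}\|v\T W^j\|\le A$, then $v\T x_t$ has size $A$. Every coordinate of $u_t$ has size $1$. If $\tau_W\le1$, then $v\T u_t$ has size $\|v\|$ for every $v$, and $\Gamma$ has size $\sqrt\kappa$.
\item $G$ has size $1$. If $\delta_n\le2$, then for $-n\le t\le0$,
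\[
\Var\nabla G_t=\frac2{1+\phi}+O(\delta_n),\qquad
\Cov(\nabla G_t,\nabla G_{t-1})=-\frac{1-\phi}{1+\phi}+O(\delta_n).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $y_t=\mu_t\one+\sigma x_t$, where $\mu_t=\beta_{0,t}+\phi_t\mu_{t-1}$ and $|\mu_t|\le1/(1-\rho)$. Also $\iota\T x_t=G_t+\Gamma_t$. The identity $\nabla\mu_t=\phi_t\nabla\mu_{t-1}+\nabla\beta_{0,t}+\mu_{t-2}\nabla\phi_t$ gives $|\nabla\mu_t|\le C\sqrt q$. Put $m_t=\sqrt N\mu_t/\sigma$.

(b) The coefficient of $\varepsilon_{t-j}$ in $x_t$ is a polynomial in $W$ whose coefficients have absolute sum at most $\rho^j$. This proves the first claim. The others follow because the rows of $W^j$ have norm at most one, and from Lemma~\ref{lem:graph}(c).

(c) The first claim follows from $|\phi_t|\le\rho$. For $-n-2\le t\le0$ we have $\|\theta_{t-j}-\theta_0\|\le(3+j)\delta_n$, and hence
\begin{equation}\label{eq:freeze}
|\phi_t\cdots\phi_{t-j+1}-\phi^j|+|\phi_t\cdots\phi_{t-j+1}\beta_{1,t-j}-\phi^j\beta|\le C(1+j)^2\rho^j\delta_n .
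\end{equation}
So $G$ differs by a process of size $\delta_n$ from the stationary autoregression with autocovariances $\phi^{|j|}/(1-\phi^2)$. For that process the two formulas are exact.
\end{proof}

\begin{lemma}[Window averages]\label{lem:avg}
If $U$ and $V$ have sizes $A$ and $B$, then for $s,t$ in the window
\[
|\E U_tV_t|\le CAB,\qquad\sum_s|\Cov(U_t,U_s)|\le CA^2,\qquad
\av{U_tV_t}-\E\av{U_tV_t}=O_*(AB/\sqrt n).
\]
This also holds for the errors of Proposition~\ref{prop:subg}.
\end{lemma}
\begin{proof}
Stack the window as $U=a+\mathsf A\varepsilon$ and $V=b+\mathsf B\varepsilon$. The lag-$j$ part of $\mathsf A$ has orthogonal rows, so $\|\mathsf A\|\le\sum_j\sup_t\|a_{t,j}\|\le CA$. The first two claims follow by summing products of coefficients. Moreover $\|\mathsf B\T a\|$, $\|\mathsf A\T b\|$ and $\|\mathsf A\T\mathsf B\|_F$ are at most $CAB\sqrt n$. For independent centred variables with uniformly bounded moments of every order, \citet{whittle60} gives $v\T\varepsilon=O_*(\|v\|)$ and $\varepsilon\T D\varepsilon-\E\varepsilon\T D\varepsilon=O_*(\|D\|_F)$. The last claim follows.
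\end{proof}

\begin{lemma}[From windows to risk]\label{lem:agg}
Let $0<j\le1/q$ and $h\ge0$. Suppose that for every $n$ with $\delta_n\le c$ there is a filter $b_n$ whose error, restricted to a typical event, is $O_*(\delta_n+(nj)^{-1/2}+h)$. Then some filter satisfies $\sup_\theta\E(\hat\beta-\beta)^4\le C\{r(j)+h^2\}^2$.
\end{lemma}
\begin{proof}
Let $n_*=(qj)^{-1/(2\gamma+1)}\ge1$, so that $qn_*^{2\gamma}=1/(n_*j)=r(j)$. Let $s=\sqrt{r(j)}+h$, and let $i_1$ be the first $i\ge0$ with $2^is\ge1$. For $0\le i<i_1$ put $n_i=\lceil2^{i/2}n_*\rceil$. Take $\hat b_i=b_{n_i}$ if $\delta_{n_i}\le c$, and $\hat b_i=0$ otherwise. In both cases the error on a typical event is $O_*(2^{i/2}s)$. Take $\hat b_{i_1}=0$. Markov's inequality with $p=10$ shows that the interval $\mathcal C_i=[\hat b_i-2^is,\hat b_i+2^is]$ misses $\beta$ with probability at most $C2^{-5i}$, and $\mathcal C_{i_1}$ always contains $\beta$.

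Let $\hat\beta$ be the midpoint of $\mathcal C_i\cap\dots\cap\mathcal C_{i_1}$ for the smallest $i$ that makes this set nonempty. Let $i^*$ be the smallest $i$ for which the set contains $\beta$. Then $\hat\beta\in\mathcal C_{i^*}$, so $|\hat\beta-\beta|\le2^{i^*+1}s$. Since $\Prob(i^*=i)\le C2^{-5i}$, the fourth moment is at most $Cs^4$.
\end{proof}

\begin{lemma}[Moment matching]\label{lem:match}
For each integer $\ell\ge1$ there is a random variable $\omega$ with $|\omega|\le2\sqrt\ell$ and the following property. If $\zeta,\zeta'$ are standard normal, the three variables are independent and $0<h\le1/(8e)$, then
\[
\TV(\zeta'+\sqrt h\,\omega,\ \zeta'+\sqrt h\,\zeta)\le2(2eh)^\ell .
\]
\end{lemma}
\begin{proof}
Let $\omega$ follow the $\ell$-point Gauss--Hermite rule, which matches the first $2\ell-1$ moments of $\zeta$. Its atoms are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{\ell-1}$, so $|\omega|\le2\sqrt\ell$. For $j\ge2\ell$, both $\E|\omega|^j$ and $\E|\zeta|^j$ are at most $(2j)^{j/2}$. The normal density satisfies $\varphi(x-a)=\varphi(x)\sum_ja^j\mathrm{He}_j(x)/j!$, and $\E|\mathrm{He}_j(\zeta)|\le\sqrt{j!}$. Since $j!\ge(j/e)^j$, the $L^1$ distance between the two densities is at most
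\[
\sum_{j\ge2\ell}\frac{h^{j/2}|\E\omega^j-\E\zeta^j|}{\sqrt{j!}}\le2\sum_{j\ge2\ell}(2eh)^{j/2}\le4(2eh)^\ell.\qedhere
\]
\end{proof}

\begin{lemma}[Separating a Gaussian factor]\label{lem:sep}
Let $\pi_1,\pi_2$ be probability measures on $[-A,A]$, let $\Delta>0$, and put
\[
f(w)=e^{\Delta w^2/2}\int e^{wa}\pi_1(da)-\int e^{wa}\pi_2(da),\qquad \varrho=\frac{4A}\Delta+\sqrt{\frac2\Delta}.
\]
If the root mean square of $f$ on the complex circle $|w|=\varrho_0$ is at most $\epsilon$, then
\[
\log\frac1{2\epsilon}\le C\Big(1+\frac{A^2}\Delta\Big)\log\Big(1+\frac\varrho{\varrho_0}\Big).
\]
\end{lemma}
\begin{proof}
We have $\Delta\varrho^2/2\ge2A\varrho+1$. Hence $f(\varrho)\ge e^{A\varrho}(e-1)\ge1$, and $|f|\le B:=2e^{3\Delta\varrho^2}$ on $|w|=2\varrho$. The Taylor coefficients of $f$ satisfy $|f_j|\le\epsilon\varrho_0^{-j}$ and $|f_j|\le B(2\varrho)^{-j}$. With $\ell=\lceil\log_2(4B)\rceil\le C(1+A^2/\Delta)$,
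\[
1\le f(\varrho)\le\epsilon\sum_{j<\ell}(\varrho/\varrho_0)^j+B\sum_{j\ge\ell}2^{-j}\le\epsilon(1+\varrho/\varrho_0)^\ell+\tfrac12.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}(i)}

We construct two priors on $\Theta(q)$ whose values of $\beta$ differ by $a\sqrt{R^*}$, for a small constant $a$, and whose data laws are within total variation $1/2$. Le Cam's two-point bound then gives $\Rs\ge a^2R^*/16$.

\emph{The priors.} Put $\Delta_t=a(\sqrt{R^*}-\sqrt q\,|t|^\gamma)_+$. Let $S$ consist of the support of this sequence and the period just before it, and let $n=|S|$. Since $R^*\le2$,
\[
n\le2(R^*/q)^{1/(2\gamma)}+2\le Cq^{-1/(2\gamma)}.
\]
The first bound on $n$ and the definition of $r$ give
\begin{equation}\label{eq:budget}
j\sum_t\Delta_t^2\le a^2jnR^*\le Ca^2\qquad\text{whenever }qj\le2\text{ and }R^*\le2r(j).
\end{equation}
This applies to $j=\calJ$, because $q\tau\le1$ and $\kappa\le N$.

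Under hypothesis $0$ set $\beta_{1,t}=\beta_{2,t}=0$. Under hypothesis $1$ set $\beta_{1,t}=\Delta_t$ and $\beta_{2,t}=\Delta_t/(N-1)$, so that $\lambda_t=0$ and $0\le\phi_t\le3\Delta_t/2$. Let $A=\sqrt{Nq}/(16\sigma)$. Under either hypothesis, any sequence $(m_t)$ supported on $S$ with $|m_t|\le2A$ is produced in Lemma~\ref{lem:dec}(a) by the intercept
\[
\beta_{0,t}=\sigma(m_t-\phi_tm_{t-1})/\sqrt N .
\]
Then $|\beta_{0,t}|\le\sqrt q/4$, and the path belongs to $\Theta(q)$ for small $a$.

Under hypothesis $i$ we take $m=m'+m^{(i)}$ on $S$, with independent summands that are independent of the errors. The coordinates of $m'$ are independent with density
\begin{equation}\label{eq:cos}
p_A(v)=A^{-1}\cos^2\{\pi v/(2A)\},\qquad |v|\le A,
\end{equation}
whose Fisher information for location is $\pi^2/A^2$. The vectors $m^{(i)}$ have entries bounded by $A$ and are chosen in Step~3.

Outside $S$ the data are $\sigma\varepsilon_t$ under both hypotheses, and they are independent of the data on $S$. Let $F$ be the $S\times S$ matrix whose only nonzero entries are $F_{t,t-1}=\phi_t$, with $\phi_t$ as in hypothesis $1$. Let $\Phi=(I-F)^{-1}$. On $S$,
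\[
z=\xi+m^{(0)}+m'\quad\text{under }0,\qquad z=\Phi(\xi+s)+m^{(1)}+m'\quad\text{under }1,
\]
where $s_t=\Delta_tk\T u_{t-1}$. We pass from the law of $(u,z)$ under $1$ to its law under $0$ in three steps.

\emph{Step 1: the contrasts.} Replace the law of $u$ by its law under $0$, keeping the conditional law of $z$ given $u$. By \eqref{eq:u}, the Kullback--Leibler divergence of the new law from the old one is $\frac12\tau\sum_t\Delta_t^2$. By Pinsker's inequality and \eqref{eq:budget}, the cost in total variation is at most $Ca$.

\emph{Step 2: the column sums.} Now delete $s$, and condition on $u$ to bound the cost. Viewed as a shift of the Gaussian vector $\xi$, the deletion costs at most $\|s\|/2$. Viewed as a shift of $m'$ by $\Phi s$, it costs at most $C\|s\|/A$. For the second bound, a shift of $p_A$ by $v$ has squared Hellinger distance at most $\pi^2v^2/(4A^2)$, this distance is subadditive over products, and $\|\Phi\|\le2$. Since $\E\|s\|^2=\kappa\sum_t\Delta_t^2$, the cost is at most
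\[
C\Big(\frac\kappa{1+Nq}\sum_t\Delta_t^2\Big)^{1/2}\le Ca .
\]

\emph{Step 3: the persistence of the mean.} It remains to compare $\xi+m^{(0)}$ with $\Phi\xi+m^{(1)}$. If $\psi^2(\chi)\le r(1)$, take $m^{(0)}=m^{(1)}=0$. The divergence is $\frac12\sum_t\phi_t^2$, and \eqref{eq:budget} with $j=1$ bounds the cost by $Ca$.

Suppose now that $\psi^2(\chi)>r(1)$. Then $R^*\le2\psi^2(\chi)$, so $\bar\phi:=\max_t\phi_t\le3a\psi(\chi)$. Put $\Sigma_0=I$, $\Sigma_1=\Phi\Phi\T$ and $\epsilon=9a\psi(\chi)$. For small $a$,
\[
\|\Sigma_1-I\|_\infty\le(1-\bar\phi)^{-2}-1\le\epsilon .
\]
Define the symmetric matrices
\[
T_0=(2\epsilon I+\Sigma_1-I)^{1/2},\qquad T_1=\sqrt{2\epsilon}\,I,\qquad\text{so that}\quad\Sigma_0+T_0^2=\Sigma_1+T_1^2 .
\]
The binomial series gives $\|T_i\|\le\|T_i\|_\infty\le\sqrt{2\epsilon}\,(2-2^{-1/2})\le2\sqrt\epsilon$. Let $\bar\chi=\min(\chi,1)$ and $\ell=\lceil L/\{\gamma\log(e/\bar\chi)\}\rceil$. Take $m^{(i)}=T_i\omega$, where $\omega$ has $n$ independent coordinates distributed as in Lemma~\ref{lem:match}.

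These vectors satisfy the required bound. Indeed $q\le r(1)<\psi^2(\chi)\le4\bar\chi$, so $\log(e/\bar\chi)\le3L$ and $\ell\le CL/\log(e/\bar\chi)$. Hence, for small $a$,
\[
|m_t^{(i)}|^2\le16\epsilon\ell\le Ca\bar\chi L\le CaNq\le A^2 .
\]
With $h=8\epsilon$ we have $\Sigma_i\succeq I/2\succeq T_i^2/h$. So $\calN(0,\Sigma_i)+T_i\omega$ has the law of the independent sum
\[
\calN(0,\Sigma_i-T_i^2/h)+h^{-1/2}T_i(\zeta'+\sqrt h\,\omega),\qquad\zeta'\sim\calN(0,I).
\]
By Lemma~\ref{lem:match}, this law is within $2n(16e\epsilon)^\ell$ of $\calN(0,\Sigma_i+T_i^2)$, which does not depend on $i$. For small $a$ we have $16e\epsilon\le(a\bar\chi/e)^{1/2}$. The cost of this step is therefore at most $4n\sqrt a\,e^{-L/(2\gamma)}\le C\sqrt a$.

The three costs sum to at most $1/2$ when $a$ is small.\qed

\subsection{Proof of Theorem~\ref{thm:slow}(ii)}

Steps 1 and 2 give the bound $r(\calJ)$. Steps 3 and 4 give the bound $r(1)+\psi^2(\chi)$. Whenever an estimator below is undefined, we set it to zero.

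\emph{Step 1: the contrasts.} This step holds for every $W$ with $\tau>0$. Identify $\iota^\perp$ with $\mathbb R^d$, where $d=N-1$, and regard $H$ as a $d\times d$ matrix. Let $h_t$ be the component of $Hu_{t-1}$ orthogonal to $u_{t-1}$, so that $\|h_t\|^2=\calI_t$. By \eqref{eq:u}, on $\{\calI_t>0\}$,
\begin{equation}\label{eq:ols}
\tilde b_t:=h_t\T u_t/\calI_t\quad\text{has law }\calN(\beta_{1,t},1/\calI_t)\text{ given }\calF_{t-1}.
\end{equation}
We show that $\calI_t\ge c\tau$ in a fixed fraction of the periods.

Lagrange's identity gives $Q_t:=\|u_{t-1}\|^2\calI_t=\|P(u_{t-1})\|^2$, where $P(v)$ has entries $v_i(Hv)_j-v_j(Hv)_i$ for $i<j$. Given $\calF_{t-2}$ we have $u_{t-1}=\mu+\zeta$, with $\mu$ fixed and $\zeta\sim\calN(0,I_d)$. Since $\tr H=0$,
\[
\E\|P(\zeta)\|^2=(d+2)\tau-(\tau+\tr H^2),\qquad \|\E P(\zeta)\|^2=\tau-\tr H^2 .
\]
Thus $P(\zeta)-\E P(\zeta)$ has mean square $d\tau$. It is orthogonal to all affine functions of $\zeta$, and $P(\mu+\zeta)$ differs from it by such a function. Hence $\E[Q_t\mid\calF_{t-2}]\ge d\tau$. The $L^2$ and $L^1$ norms of Gaussian polynomials of degree four are comparable, with an absolute constant \citep[Chapter~5]{janson97}. The Paley--Zygmund inequality then gives $\Prob(Q_t\ge d\tau/2\mid\calF_{t-2})\ge p_0$ for an absolute $p_0>0$.

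By Azuma's inequality, it is typical that $Q_t\ge d\tau/2$ in at least $p_0n/2$ periods of the window. By Lemmas~\ref{lem:dec}(b) and~\ref{lem:avg}, applied to each coordinate, it is typical that $\av{\|u_{t-1}\|^2}\le C_1d$. On both events, at least $p_0n/4$ periods have $\calI_t\ge p_0\tau/(8C_1)$. Let $b_n$ average $\tilde b_t$ over all periods of the window with this property. The drift contributes at most $\delta_n$ to its error. The selection is predictable, so the sum of the selected errors in \eqref{eq:ols} is a martingale with conditionally Gaussian increments of variance at most $C/\tau$. That sum is $O_*(\sqrt{n/\tau})$. Therefore, on a typical event,
\begin{equation}\label{eq:stepone}
b_n-\beta=O_*\big(\delta_n+(n\tau)^{-1/2}\big).
\end{equation}
For $q\tau\le1$, Lemma~\ref{lem:agg} yields $\Rf\le Cr(\tau)$.

\emph{Step 2: the column sums.} Suppose $j:=\kappa/(1+Nq)>\tau$, and note that $j\le1/q$. By Lemmas~\ref{lem:graph}(d) and~\ref{lem:dec}(b), the centred observable processes
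\[
f_t=k\T u_t/\sqrt\kappa,\qquad f'_t=k\T Wu_t/\sqrt\kappa
\]
have size $1$. The innovation $\nu_t=k\T\varepsilon_t/\sqrt\kappa$ has variance one and equals $f_t-\beta_{2,t}f_{t-1}-\beta_{1,t}f'_{t-1}$. Put $Y_t=\nabla z_t/\sqrt\kappa$ and $V_t=(f_{t-1},f_{t-2},f_{t-3},f'_{t-2},f'_{t-3})\T$. Let $(\hat p,b_n)$ minimise, over $[-1,1]^2$, the norm of
\[
S(p,b)=\av{V_t(Y_t-pY_{t-1}-b\nabla f_{t-1})}.
\]

Let $g_t=\sum_{i\ge0}\phi^if_{t-1-i}$, which has size $1$. By Lemma~\ref{lem:dec}(a) and \eqref{eq:freeze},
\[
Y_t=\beta\nabla g_t+E_t,\qquad E_t=\nabla(m_t+G_t)/\sqrt\kappa+(\text{a process of size }\delta_n).
\]
The first term of $E_t$ has size $j^{-1/2}$ and is independent of the centred process $V$. With $\epsilon_n=\delta_n+(nj)^{-1/2}$, Lemma~\ref{lem:avg} shows that $\av{V_tE_t}$ and $\av{V_tE_{t-1}}$ are $O_*(\epsilon_n)$. Since $g_t=\phi g_{t-1}+f_{t-1}$, we get $S(\phi,\beta)=O_*(\epsilon_n)$. The same bound holds at the minimiser. Subtracting,
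\begin{equation}\label{eq:gmm}
(b_n-\beta)\av{V_t\nabla f_{t-1}}+\beta(\hat p-\phi)\av{V_t\nabla g_{t-1}}=O_*(\epsilon_n).
\end{equation}

For $i=1,2$, the variable $f_{t-i}-\beta_{2,0}f_{t-i-1}-\beta f'_{t-i-1}$ is a fixed bounded combination of the entries of $V_t$. It differs from $\nu_{t-i}$ by a process of size $\delta_n$. Moreover
\[
\E\nu_{t-1}\nabla f_{t-1}=1,\qquad\E\nu_{t-1}\nabla g_{t-1}=0,\qquad\E\nu_{t-2}\nabla g_{t-1}=1 .
\]
Taking these two combinations in \eqref{eq:gmm} gives a linear system for $(b_n-\beta,\ \beta(\hat p-\phi))$ with matrix
\[
\begin{pmatrix}1&0\\O(1)&1\end{pmatrix}+O(\delta_n)+O_*(n^{-1/2}).
\]
For $\delta_n\le c$ its inverse is bounded on a typical event, and there $b_n-\beta=O_*(\epsilon_n)$. Lemma~\ref{lem:agg} yields $\Rf\le Cr(j)$. Since $\calJ\le2\max(\tau,j)$, Steps 1 and 2 prove
\begin{equation}\label{eq:first}
\Rf\le Cr(\calJ).
\end{equation}

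\emph{Step 3: the persistence of the mean, from second moments.} We prove that
\begin{equation}\label{eq:second}
\Rf\le C\{r(1)+(Nq)^2\}.
\end{equation}
Let $c_1\le1/2$ be a small constant. If $\calJ>c_1$, use \eqref{eq:first}. If $Nq>c_1$, use the zero estimator. Otherwise $\tau_W\le1$ and $\kappa\le2c_1$, so $\nabla z$ has size $1$. In view of \eqref{eq:gap}, write $b=(p-l)(N-1)/N$. Solve for $(l,p)$ the two linear equations
\begin{align}
N^{-1}\av{u_{t-1}\T(u_t-lu_{t-1}-bHu_{t-1})}&=0,\label{eq:eeone}\\
\av{\nabla z_{t-2}(\nabla z_t-p\nabla z_{t-1}-bk\T\nabla u_{t-1})}&=0,\label{eq:eetwo}
\end{align}
and let $b_n$ be the resulting $b$.

At $(l,p)=(\lambda,\phi)$, the residual in \eqref{eq:eeone} is $M\varepsilon_t$ plus a vector whose coordinates have size $\delta_n$. The residual in \eqref{eq:eetwo} is the sum of $\nabla\xi_t$, a deterministic term $O(\sqrt{Nq})$, and a process of size $\delta_n$. Here $\nabla\xi_t$ is independent of $\nabla z_{t-2}$, and $\E\nabla z_{t-2}=O(\sqrt{Nq})$. By Lemma~\ref{lem:avg}, both left sides are $O_*(\delta_n+n^{-1/2}+Nq)$ at this point.

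By Lemmas~\ref{lem:dec} and~\ref{lem:avg}, the Jacobian of the system in $(l,p)$ is
\[
\begin{pmatrix}-N^{-1}\E\av{\|u_{t-1}\|^2}&0\\0&(1-\phi)/(1+\phi)\end{pmatrix}+O(\sqrt{c_1}+\delta_n)+O_*(n^{-1/2}),
\]
and $\E\|u_{t-1}\|^2\ge N-1$. For small $c_1$ and $\delta_n$, its inverse is bounded on a typical event. Lemma~\ref{lem:agg} with $j=1$ and $h=Nq$ gives \eqref{eq:second}.

\emph{Step 4: the persistence of the mean, from exponential moments.} We improve $Nq$ to $\psi(\chi)$. Put $A=C_0\sqrt{Nq}$ and $\varrho_0=c_2\sqrt L$. The small constants $c_2$ and $c_3\le1/16$ are fixed below, in that order. We first make three reductions.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item We may assume $\chi\le1$ and $A\le\varrho_0$. Otherwise $\psi(\chi)\ge c$, and the zero estimator suffices.
\item We may assume $\log(e/\chi)\le c_3L$. Otherwise $Nq\le\psi(\chi)/c_3$, and \eqref{eq:second} suffices. It follows that $L\ge16$ and $\psi(\chi)\ge\chi\ge e^{-L/16}$.
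\item We may assume $\calJ\le q^{1/4}$. Otherwise $r(\calJ)\le q^{1/6}\le C\psi^2(\chi)$, and \eqref{eq:first} suffices. It follows that $\tau_W\le1$ and $\kappa\le(1+L)q^{1/4}\le Cq^{1/6}$.
\end{enumerate}

Take $n=\lceil q^{-1/3}\rceil$, so that $\delta_n\le2q^{1/6}$. Put $v=2/(1+\phi)$ and $\bar v=2/(1-\rho)$. By Lemmas~\ref{lem:dec} and~\ref{lem:avg}, the variables $\nabla z_t$ in the window are jointly Gaussian. Their means $\nabla m_t$ lie in $[-A,A]$, their variances are $v+O(q^{1/6})$, and $\sum_s|\Cov(\nabla z_t,\nabla z_s)|\le C$.

Let $\pi$ be the empirical distribution of these means. For complex $w$ define
\[
\hat F(w)=\av{e^{w\nabla z_t}},\qquad F_{v,\pi}(w)=e^{vw^2/2}\int e^{wa}\pi(da).
\]
For jointly Gaussian real $X$ and $X'$,
\[
\E e^{wX+\bar wX'}-\E e^{wX}\,\E e^{\bar wX'}=\E e^{wX}\,\E e^{\bar wX'}\,\big(e^{|w|^2\Cov(X,X')}-1\big).
\]
On $|w|=\varrho_0$, the variance of $\hat F(w)$ is therefore at most $Ce^{C\varrho_0^2}/n$. Its mean is within $Ce^{C\varrho_0^2}q^{1/6}$ of $F_{v,\pi}(w)$. Writing $\|\cdot\|_\circ$ for the root mean square on this circle, we obtain
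\begin{equation}\label{eq:mgf}
\E\|\hat F-F_{v,\pi}\|_\circ^2\le Ce^{C\varrho_0^2}q^{1/3},
\end{equation}
where $C$ does not depend on $c_2$ or $c_3$. Put $\mathcal E=2e^{\bar v\varrho_0^2/2}\|\hat F-F_{v,\pi}\|_\circ$, and fix $c_2$ so small that $\E\mathcal E^2\le Ce^{-L/4}$. The event $2\mathcal E\le e^{-L/16}$ then fails with probability at most $Ce^{-L/8}\le C\psi^2(\chi)$.

Let $(\hat v,\hat\pi)$ minimise $\|\hat F-F_{v',\pi'}\|_\circ$ over $v'\in[1,\bar v]$ and probability measures $\pi'$ on $[-A,A]$. This set is compact, and in case of ties we take the smallest $\hat v$. Put $\Delta=|\hat v-v|$. The triangle inequality gives $\|F_{\hat v,\hat\pi}-F_{v,\pi}\|_\circ\le2\|\hat F-F_{v,\pi}\|_\circ$. After division by $\exp\{\min(v,\hat v)w^2/2\}$, this difference is, up to sign, a function as in Lemma~\ref{lem:sep}, with $\epsilon=\mathcal E$.

Suppose that $2\mathcal E\le e^{-L/16}$ and $\Delta\ge\chi$. Since $A^2=C_0^2\chi L$, we have $\varrho/\varrho_0\le C/\sqrt\chi$, and the lemma gives
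\[
\frac L{16}\le C_2\Big(1+\frac{\chi L}\Delta\Big)\log\frac e\chi\le C_2c_3L+\frac{C_2L\psi(\chi)}\Delta .
\]
The constant $C_2$ does not depend on $c_3$. Taking $c_3\le1/(32C_2)$ gives $\Delta\le32C_2\psi(\chi)$. As $\Delta\le\bar v$ always, we conclude that $\E\Delta^2\le C\psi^2(\chi)$. The same bound holds for the mean squared error of $\hat\phi=2/\hat v-1$.

Finally, let $\hat\lambda$ solve \eqref{eq:eeone} with $b=0$, truncated to $[-1,1]$. The left side at $l=\lambda$ is $O_*(\delta_n+n^{-1/2}+\sqrt\tau)$, and its slope is at most $-1/3$ on a typical event. So $\E(\hat\lambda-\lambda)^2\le Cq^{1/4}\le C\psi^2(\chi)$. By \eqref{eq:gap}, the estimator $(\hat\phi-\hat\lambda)(N-1)/N$ has risk at most $C\psi^2(\chi)$.\qed

\subsection{Proofs of Corollaries~\ref{cor:complete} and~\ref{cor:bip}}
On $\Wc$ we have $\calJ=0$, so Theorem~\ref{thm:slow} gives the formula of Corollary~\ref{cor:complete}. The function $\psi(\chi)$ tends to zero exactly when $\chi$ does, and $\chi\to0$ forces $q\to0$.

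For the bipartite graph put $b=N-a$. Then $\|W\|_F^2=a/b+b/a$. The column sums are $b/a$ on the side of size $a$ and $a/b$ on the other, so
\[
1+\kappa=\frac{b^2/a+a^2/b}{N}=\frac ab+\frac ba-1\asymp\frac Na .
\]
Lemma~\ref{lem:graph}(a) gives $\tau_W=1$ and $\tau\in[1/2,1]$. Since $Nq\ge1$, we have $\calJ\asymp1+1/(aq)$ and $r(\calJ)\asymp\min\{\sqrt q,q\sqrt a\}$. The second entry of $R^*$ is at least $\sqrt q$.\qed

\subsection{Proof of Proposition~\ref{prop:subg}}
Here $\calJ=0$ and $\Gamma=0$, so only Steps 3 and 4 of the upper bound are needed. They use normality only in \eqref{eq:mgf}. The sub-Gaussian condition gives $\log\E e^{w\varepsilon_{i,t}}=w^2/2+O(|w|^3)$ for complex $|w|\le c$. Also $\nabla G_t=N^{-1/2}\sum_{j\ge0}a_{t,j}\sum_i\varepsilon_{i,t-j}$, with scalar coefficients satisfying $\sum_j|a_{t,j}|\le C$.

Reduction (b) gives $N=\chi L/q\ge cq^{-15/16}$ and $L\ge1/c_3$. For small $c_3$ the expansion therefore applies to every term. Hence, for $|w|,|w'|\le\varrho_0$, the expectation $\E e^{w\nabla z_t+w'\nabla z_s}$ equals its Gaussian value times
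\[
\exp\{O(\varrho_0^3/\sqrt N)\}=1+O(q^{1/3}).
\]
This changes the left side of \eqref{eq:mgf} by at most $Ce^{C\varrho_0^2}q^{1/3}$. So \eqref{eq:mgf} still holds, and the rest of the proof is unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}

Write $D=\E[(q^{-1}+\|H\zeta\|^2)^{-1}]$ and $\Lambda_s(B)=\log\det(I+sB\T B)$. Put $\Pi(s)=e^{-\Lambda_s(H)/2}=\E e^{-s\|H\zeta\|^2/2}$. We use two elementary facts, valid for $x\ge0$ and positive semidefinite $X,Y$:
\begin{equation}\label{eq:facts}
\frac1{q^{-1}+x}\asymp\int_0^qe^{-sx/2}\,ds,\qquad\det(I+X+Y)\le\det(I+X)\det(I+Y).
\end{equation}
Thus $D\asymp\int_0^q\Pi(s)\,ds$. By Jensen's inequality, $D\ge1/(2\tau)\ge1/(2N)$.

\emph{Lower bound.} Set $\theta_t=0$ for $t\ne0$ and $\theta_0=(\sigma m/\sqrt N,\ b,\ b/(N-1))\T$. Let $b$ and $m$ be independent with densities \eqref{eq:cos}, of half-widths $c\sqrt q$ and $c\sqrt{Nq}$ respectively. For small $c$ these paths belong to $\Theta(q)$. With $\zeta=\varepsilon_{-1}$ and $v=k+N\iota/(N-1)$, the informative data are $\zeta$ and
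\[
u_0=bH\zeta+M\varepsilon_0,\qquad z_0=b\,v\T\zeta+m+\xi_0 .
\]
Adding independent noise does not increase Fisher information. So, given $\zeta$ and with $m$ integrated out, the information about $b$ is at most $\|H\zeta\|^2+C(v\T\zeta)^2/(Nq)$. The prior of $b$ has information $C/q$. The van Trees inequality \citep{gl95} bounds the Bayes risk below by the reciprocal of the sum of these two. Since $\|v\|^2\le2N$, \eqref{eq:facts} gives
\[
\Rs\ge c\int_0^q\det\Big(I+sH\T H+\frac{s\,vv\T}{Nq}\Big)^{-1/2}ds\ge c\int_0^q\Pi(s)\,ds\ge cD .
\]

\emph{Upper bound.} If $N\le8$, then $D\ge1/16$ and the zero estimator suffices. Assume $d=N-1\ge8$, and regard $H$ as a $d\times d$ matrix. We first show that, for $0<s\le1$,
\begin{equation}\label{eq:detint}
\sqrt{sd}\int_{\mathbb R}e^{-\Lambda_s(H-aI)/2}\,da\le C\{\Pi(s/144)+1/N\}.
\end{equation}
Let $B=H-aI$ have singular values $\varsigma_i$. Then $\sum_i\varsigma_i\ge|\tr B|=|a|d$ and $\sum_i\varsigma_i^2=\tau+a^2d$, where $\tau\le d$. If $sa^2\le16$, the Cauchy--Schwarz inequality gives
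\[
\Lambda_s(B)-\Lambda_{s/2}(B)\ge\frac12\sum_i\frac{s\varsigma_i^2}{1+s\varsigma_i^2}\ge\frac{sa^2d^2}{2\{d+s(\tau+a^2d)\}}\ge\frac{sa^2d}{36}.
\]
Since $H\T H\preceq2B\T B+2a^2I$, \eqref{eq:facts} also gives
\[
\Lambda_{s/144}(H)\le\Lambda_{s/72}(B)+sa^2d/72\le\Lambda_{s/2}(B)+sa^2d/72 .
\]
So $\Lambda_s(B)\ge\Lambda_{s/144}(H)+sa^2d/72$, and this range of $a$ contributes at most $C\Pi(s/144)$ to \eqref{eq:detint}.

If $sa^2>16$, then $|a|>4$. At least $3d/4$ singular values of $H$ are at most $2$, so at least $3d/4$ singular values of $B$ are at least $|a|/2$. The integrand is then at most $(1+sa^2/4)^{-3d/8}$. This range contributes at most $C\sqrt d\,5^{-3d/8}\le C/N$, which proves \eqref{eq:detint}.

Given $\calF_{-2}$, the vector $u=u_{-1}$ has law $\calN(\mu,I_d)$, where $\E\|\mu\|^2\le Cd$ by Lemma~\ref{lem:dec}(b). Completing the square in $a$ gives
\[
e^{-s\calI_0/2}=\|u\|\sqrt{\frac s{2\pi}}\int_{\mathbb R}e^{-s\|(H-aI)u\|^2/2}\,da .
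\]
For $X\succeq0$, weighting the law of $u$ by $e^{-u\T Xu/2}$ produces a measure of mass at most $\det(I+X)^{-1/2}$. It is proportional to $\calN((I+X)^{-1}\mu,(I+X)^{-1})$, under which $\|u\|$ has mean at most $\|\mu\|+\sqrt d$. Apply this with $X=sB\T B$, use \eqref{eq:detint}, and integrate over $0<s\le q$. By \eqref{eq:facts} and $D\ge1/(2N)$,
\begin{equation}\label{eq:condinv}
\E\big[(q^{-1}+\calI_0)^{-1}\mid\calF_{-2}\big]\le C(1+\|\mu\|/\sqrt d)\,D .
\end{equation}

Since $\tau\ge1/q$, the bound \eqref{eq:stepone} lets us apply Lemma~\ref{lem:agg} with $j=1/q$. Applied at time $-2$, it gives an $\calF_{-2}$-measurable $b'$ with $\E(b'-\beta)^4\le Cq^2$, because $|\beta_{1,-2}-\beta|\le2\sqrt q$. Let $\hat\beta$ equal $\tilde b_0$ from \eqref{eq:ols} if $\calI_0\ge1/q$, and $b'$ otherwise. Then
\[
\E[(\hat\beta-\beta)^2\mid\calF_{-1}]\le\frac{2\{1+(b'-\beta)^2/q\}}{q^{-1}+\calI_0}.
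\]
Condition on $\calF_{-2}$, use \eqref{eq:condinv}, and apply the Cauchy--Schwarz inequality. This gives $\Rf\le CD$.\qed

\end{document}
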